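\documentclass[a4paper,10pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title[The Size of Minkowski Reformulations]{The Worst-Case Size of Minkowski Reformulations\\ for Survivable Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eisenschmidt, K\"oppe and Laugier reformulate survivable network design as an integer linear program with one variable for each of the finitely many irreducible networks on a digraph. We determine how many such networks there can be for $m$ arcs and a fixed number of commodities. In the node-arc formulation the answer is $2^{\Theta(m^2\log m)}$ for one commodity; for two or more it is $2^{\Theta(m^3)}$ with fractional routing and $2^{2^{\Theta(m)}}$ with integral routing. In the path formulation it is $2^{\Theta(m^3\log m)}$ with fractional routing and $2^{2^{\Theta(m\log m)}}$ with integral routing, already for one commodity. The lower bounds hold on acyclic digraphs. For suitably chosen scenarios (sets of failing arcs in the first formulation, sets of forbidden paths in the second), they apply to every set of survivable networks whose sums give all survivable networks.
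\end{abstract}

\maketitle

\section{Introduction}

The planner of a communication network has to buy arc capacities $c$ so that given demands $d$ can still be routed after a failure. The standard integer program for this task contains a separate routing for each failure scenario, so its size grows with the number of scenarios.

Eisenschmidt, K\"oppe and Laugier \cite{EKL} found a formulation whose variables depend on the topology alone. They call a network $b=(c,d)$ \emph{irreducible} if its set of routings is not the Minkowski sum of the routing sets of two smaller networks that add up to $b$. Each topology has finitely many irreducible networks, and every survivable network is a sum of survivable irreducible ones. The design problem thus becomes an integer linear program with one column per irreducible network. This works for fractional and integral flows, and for the node-arc and path formulations. The path formulation can also express quality-of-service restrictions, such as bounds on delays.

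No bound on the number of columns is given in \cite{EKL}. The authors expect it to be very large, and to be much smaller for the node-arc formulation than for the path formulation. They prove that irreducibility in the former implies irreducibility in the latter. They also show that the converse fails for two digons (pairs of parallel arcs) in series \cite[Theorem 5.14 and Example 5.9]{EKL}.

In the integral case, finiteness rests on the theory of atomic fibers \cite{AHLM,EHK} and ultimately on Maclagan's theorem on antichains of monomial ideals \cite{Mac}. In the fractional case it rests on the integral decomposition of polytopes \cite{HKW}. We know of no published estimates for the number of irreducible networks. The closest quantitative work concerns two-stage stochastic integer programs. Klein \cite{Klein} proved doubly exponential upper and lower bounds on their Graver elements; see also \cite{CEPVW,JKL}. For a related period of matrices with $r$ rows and entries bounded by $\delta$, Ligthart \cite{Lig} proves the upper bound $2^{O((\sqrt r\delta)^r)}$ and records the lower bound $2^{\Omega(\delta^r)}$. These lower bounds use matrices built for the purpose, and for bounded entries their top exponent is linear in $r$.

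\subsection*{Contribution of this paper}
We determine the worst-case size of the reformulation in each of its versions. Fix the number $k$ of commodities. Let $I(m)$ be the largest number of irreducible networks on a digraph with at most $m$ arcs, and let $D(m)$ be the largest demand in such a network. Theorem~\ref{thm:main} establishes the following orders of growth. All logarithms are binary.
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.25}
\begin{array}{lll|ll}
\text{formulation}&\text{routing}&\text{commodities}&\log D(m)&\log I(m)\\ \hline
\text{node-arc}&\text{either}&k=1&\Theta(m\log m)&\Theta(m^2\log m)\\
\text{node-arc}&\text{fractional}&k\ge2&\Theta(m^2)&\Theta(m^3)\\
\text{path}&\text{fractional}&k\ge1&\Theta(m^2\log m)&\Theta(m^3\log m)\\
\text{node-arc}&\text{integral}&k\ge2&2^{\Theta(m)}&2^{\Theta(m)}\\
\text{path}&\text{integral}&k\ge1&2^{\Theta(m\log m)}&2^{\Theta(m\log m)}
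\end{array}
\end{equation}

There are two natural ways to try to shrink the reformulation, and neither improves these orders. First, one may delete the columns that do not survive every single arc failure \cite[Remark 6.5]{EKL}. All networks counted in our lower bounds survive such failures. Second, one may give up Minkowski decomposition, fix one failure model, and ask only for survivable networks whose sums give all survivable networks. For each row of \eqref{table} we construct a failure model for which every such set obeys the lower bounds. Its scenarios are sets of failing arcs in the node-arc formulation and sets of forbidden paths in the path formulation.

The two formulations can be much further apart on a single digraph than the table suggests. Extend the example of \cite{EKL} to $n$ digons in series, with one commodity and integral routing. The node-arc formulation then has exactly $3^n+2n$ irreducible networks. For the path formulation, the double logarithm of their number is $\frac n2\log n\pm O(n)$ (Theorem~\ref{thm:chain}).

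The main work lies in the lower bounds. Capacities may be split arbitrarily between two summands, so a summand need not resemble the network we started from. We use some of the scenarios to force every summand to keep the relevant structure. The other scenarios reuse the same $O(m)$ arcs to impose many different arithmetic conditions on it. Several ingredients are borrowed. Forcing divisibility by all integers of an interval is Klein's idea \cite{Klein}. Our two-commodity digraph follows the reduction of Even, Itai and Shamir \cite{EIS}, and it is known from Itai \cite{Itai} that two commodities can simulate linear programs. The demand bound in the first row is essentially the bound of Alon and Vu \cite{AV} for indecomposable hypergraphs. The upper bounds adapt known arguments \cite{McM,HKW,Klein,CEPVW}.

\subsection*{Outline}
Section~\ref{sec:def} introduces essential networks and reduces the counting problem to the construction of one essential network with large demand. Section~\ref{sec:upper} contains the upper bounds. The constructions for one and two commodities are given in Sections~\ref{sec:one} and~\ref{sec:two}. Section~\ref{sec:main} combines them.

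\section{Irreducible and essential networks}\label{sec:def}

\subsection{Definitions and first results}
A \emph{topology} is a weakly connected digraph $G=(V,A)$ with terminal pairs $(s_l,t_l)$, $l=1,\dots,k$, where $t_l\ne s_l$ is reachable from $s_l$. Parallel arcs are allowed, as in \cite{EKL}. A \emph{network} is a vector $b=(c,d)\in\Z_+^A\times\Z_+^k$. The \emph{node-arc formulation} is the system
\begin{equation}\label{NA}
\begin{aligned}
\sum_{l}f^l_a+\sigma_a&=c_a&&(a\in A),\\
\sum_{a\in\delta^+(v)}f^l_a-\sum_{a\in\delta^-(v)}f^l_a&=
\begin{cases}d_l&\text{if }v=s_l\\0&\text{otherwise}\end{cases}&&(1\le l\le k,\ v\ne t_l).
\end{aligned}
\end{equation}
With $\Pi_l$ denoting the set of $s_l$--$t_l$ paths, the \emph{path formulation} is
\begin{equation}\label{P}
\sum_l\sum_{p\in\Pi_l:\,a\in p}y^l_p+\sigma_a=c_a\quad(a\in A),\qquad
\sum_{p\in\Pi_l}y^l_p=d_l\quad(1\le l\le k).
\end{equation}
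A \emph{routing model} consists of one of these formulations and a choice between real (fractional) and integral variables. Given a routing model, $\F_b$ is the set of non-negative solutions, called \emph{routings}. Clearly $\F_{b'}+\F_{b''}\subseteq\F_{b'+b''}$. On an acyclic digraph, the flow $f^l$ in \eqref{NA} decomposes into $s_l$--$t_l$ paths of total value $d_l$.

\begin{Definition}
A network $b\neq0$ with $\F_b\ne\emptyset$ is \emph{irreducible} if there are no networks $b',b''\ne0$ with $b=b'+b''$ and $\F_b=\F_{b'}+\F_{b''}$.
\end{Definition}

The irreducible networks form the smallest generating set in the sense of the reformulation theorem \cite[Theorem 2.6]{EKL}. That paper also truncates $\F_b$ by removing routings that contain circulations. Truncation creates no new irreducible networks \cite[Lemma 2.10]{EKL} and has no effect on acyclic digraphs. Our bounds therefore hold with or without it.

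\begin{Definition}
A \emph{state} $F$ is a set of arcs in the node-arc formulation, and a set of paths in the path formulation. A network \emph{survives} $F$ if it has a routing with no flow on the members of $F$. It is \emph{arc-survivable} if each single arc is avoided by some routing.

A \emph{failure model} is a non-empty set $\Sigma$ of states. A network is \emph{$\Sigma$-survivable} if it survives every state in $\Sigma$. It is \emph{$\Sigma$-essential} if it is non-zero and $\Sigma$-survivable, but is not the sum of two non-zero $\Sigma$-survivable networks.
\end{Definition}

The minimum total flow on $F$ is a Minkowski-additive, antitone functional of $\F_b$, and it vanishes exactly when $b$ survives $F$. So these requirements belong to the framework of \cite{EKL}. Any set of $\Sigma$-survivable networks whose sums give all $\Sigma$-survivable networks must contain every $\Sigma$-essential one. These columns matter for optimization too: for positive costs, an essential network $(c,d)$ is the unique optimum of the capacity expansion problem with demand $d$ and existing capacities $c$.

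\begin{Lemma}\label{lem:parts}
Let $\Sigma$ be a failure model.
\begin{enumerate}[\rm(i)]
\item Every $\Sigma$-essential network is irreducible.
\item Every $\Sigma$-survivable network $b$ is a sum of $\Sigma$-essential networks. We fix one such sum and call its terms the \emph{parts} of $b$.
\item A homogeneous linear inequality that holds for all parts of $b$, and holds with equality for $b$, holds with equality for all parts.
\end{enumerate}
\end{Lemma}

\begin{proof}
If $\F_b=\F_{b'}+\F_{b''}$, then a routing of $b$ that avoids $F$ is a sum of routings of $b'$ and $b''$. Both are non-negative, so both avoid $F$. This gives (i). Induction on $\|b\|_1$ gives (ii). For (iii), the slacks of the parts are non-negative and add up to zero.
\end{proof}

\subsection{From large demands to many networks}
Let $G_n$ be the \emph{chain of $n$ digons}: it has nodes $0,\dots,n$ and two parallel arcs from $i-1$ to $i$ for $i=1,\dots,n$. As a topology, it carries one commodity from $0$ to $n$.

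\begin{Lemma}\label{lem:many}
Let an acyclic topology have a $\Sigma$-essential network with $d_1=D\ge1$. Form $G'$ by attaching a copy of $G_n$ at $t_1$ and moving $t_1$ to its far end. Form $G''$ from $G'$ by adding an arc $(s_l,t_l)$ for each $l$. Both topologies are acyclic, and each has a failure model with at most $|\Sigma|+1$ states and at least $(D+1)^n$ essential networks with $d_1=D$. On $G''$ these networks are arc-survivable.
\end{Lemma}

\begin{proof}
Acyclicity is clear, since $t_l$ is reachable from $s_l$. Let $b$ be the given network. On $G'$, keep the states of $\Sigma$; in the path formulation, forbid a path if its old portion was forbidden. A network on $G'$ is then survivable if and only if its restriction to the old topology is survivable and each new digon has total capacity at least $d_1$.

Extend $b$ by giving the $i$-th new digon the capacities $j_i$ and $D-j_i$, for any $j\in\{0,\dots,D\}^n$. Suppose the extension is a sum of two survivable networks. Since $b$ is essential, one summand has zero demand and zero capacity on the old arcs. The other has $d_1=D$ and needs all the capacity of the new digons. So the first summand is zero, and the extension is essential.

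On $G''$, give the new arc $(s_l,t_l)$ capacity $d_l$. Forbid the use of these $k$ arcs in all previous states, and add one state that forbids the use of all other arcs. The resulting network survives these states, and hence also every single arc failure. In a splitting, one summand again has zero demand and zero capacity on $G'$. The other has the full demand, so the last state forces it to take all $\sum_l d_l$ units of new capacity. Again the first summand is zero.
\end{proof}

We write $L(N)=\lcm(1,\dots,N)$. We will use $L(N)\le N^N$, as well as Nair's inequality $L(N)\ge2^N$ for $N\ge7$ \cite{Nair}.

\section{Upper bounds: Cones of right-hand sides}\label{sec:upper}

Let $M$ be the matrix of \eqref{NA} or \eqref{P} for a topology with $m$ arcs. It has full row rank. Indeed, the slack columns take care of the capacity rows, and the other rows are independent because $G$ is connected and each $\Pi_l$ is non-empty. Let $\nu$ be the number of columns of $M$, and let $\Delta$ be the largest absolute value of a subdeterminant. Put $g=m+k$ and $R=(g\Delta)^g$.

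\begin{Lemma}\label{lem:upper}
Let $b$ be irreducible. If routing is fractional, or if $M$ is totally unimodular, then $\|b\|_\infty\le gR$. In all cases, $\|b\|_\infty\le\nu L(\Delta)\,gR$.
\end{Lemma}

\begin{proof}
Regard $u\in\R^g_+$ as a right-hand side, padded with zeros in the case of \eqref{NA}. Let $P_u$ be the polytope $\{x\ge0:Mx=u\}$. Define
\[
K=\{\,u\in\R_+^g: B^{-1}u\ge0\text{ for every basis $B$ of $M$ with }B^{-1}b\ge0\,\}.
\]
This pointed cone contains $b$. By Cramer's rule, it is described by inequalities with integer coefficients of absolute value at most $\Delta$. Its extreme rays therefore have integral generators with entries at most $R$. By Carath\'eodory's theorem, $b$ is a non-negative combination of at most $g$ of them. One of these, $\rho$, has a coefficient $\mu\ge\|b\|_\infty/(gR)$.

For $0\le\lambda\le\mu$, both $\lambda\rho$ and $b-\lambda\rho$ lie in $K$. Each vertex of $P_b$ is a basic solution, and it splits as $B^{-1}b=B^{-1}(\lambda\rho)+B^{-1}(b-\lambda\rho)$. By convexity,
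\begin{equation}\label{split}
P_b=P_{\lambda\rho}+P_{b-\lambda\rho}.
\end{equation}
Moreover $b-\lambda\rho\ne0$ if $\lambda<\mu$.

Suppose $\mu>1$. Then \eqref{split} with $\lambda=1$ reduces $b$ for fractional routing. If $M$ is totally unimodular and $x\in P_b$ is integral, then $\{x'\in P_\rho:x'\le x\}$ is a non-empty integral polytope. Hence the same splitting reduces $b$ for integral routing. This proves the first bound.

Now suppose $\mu>\nu L$, where $L=L(\Delta)$, and let $x\in P_b$ be integral. By \eqref{split} with $\lambda=\mu$, we have $x\ge\mu x'$ for some $x'\in P_\rho$. The point $x'$ is a convex combination of at most $\nu$ vertices of $P_\rho$. So $x\ge(\mu/\nu)w\ge Lw$ for some vertex $w$. By Cramer's rule $Lw$ is integral. Thus $x$ is a sum of integral points of $P_{L\rho}$ and $P_{b-L\rho}$, and $b$ is reducible. This proves the second bound.
\end{proof}

\section{One commodity: Parallel arcs and chains of digons}\label{sec:one}

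\subsection{Binary systems with a prescribed ratio}
We need small $0/1$ systems that force two variables to have any prescribed integer ratio in a very long interval. Large ratios go back to Alon and Vu \cite{AV}, who also use Hadamard matrices. For related results on the determinants and denominators of $0/1$ matrices, see \cite{Shah,PD}. The next lemma is only a tool, and we claim no priority for it.

\begin{Lemma}\label{lem:ratio}
For all large $r$ there is an integer $N_r$ with $\log N_r\ge\frac r2\log r-O(r)$ and the following property. For each $N\in\{1,\dots,N_r\}$ there is a matrix $H\in\{0,1\}^{r\times(r+1)}$ whose kernel is spanned by an integral vector $\xi$ with $\xi_1=1$ and $\xi_2=N$.
\end{Lemma}

\begin{proof}
We begin with one variable $\xi_1$ and add equally many variables and homogeneous $0/1$ equations. Each new variable will be forced to equal a fixed integer multiple of $\xi_1$.

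Let $j\ge3$, $h=2^j-1$ and $\omega=2^{j-2}$. Let $S$ be the symmetric $0/1$ matrix of the scalar products modulo $2$ of the non-zero vectors in $\{0,1\}^j$. Each row has $2\omega$ ones, and two distinct rows have $\omega$ ones in common. Hence $S^2=\omega(I+J)$, where $J$ is the all-ones matrix. A \emph{block of type $j$} takes an existing variable $x_1$ as input. It adds the $2h$ variables $x_2,\dots,x_h,x_*,z_1,\dots,z_h$ and, with $x=(x_1,\dots,x_{h-1},x_*)^T$, the $2h$ equations
\[
\one^Tx=0,\qquad z+Sx=0,\qquad x_{i+1}+(Sz)_i=0\quad(1\le i<h).
\]
The first two groups give $Sz=-\omega x$, so the third becomes $x_{i+1}=\omega x_i$. For each value of $x_1$ there is therefore exactly one solution, and it is integral if $x_1$ is. The output of the block is $x_h=\omega^{h-1}x_1$.

Put $\ell=\lceil\log r\rceil$ and $q=\lfloor(r-3\ell)/2\rfloor$. Take one block of type $j$ for each term $2^j\ge8$ in the binary expansion of $q$. Connect the blocks in series, starting from $\xi_1$. This takes at most $2q$ equations. For $\xi_1=1$ we obtain variables with values $2^{\alpha_0},\dots,2^{\alpha_p}$, where $\alpha_0=0$ and $0<\alpha_{i+1}-\alpha_i\le\ell$. Summing over the blocks,
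\[
\alpha_p=\sum_j(j-2)(2^j-2)\ge q\log q-O(q)\ge\tfrac r2\log r-O(r).
\]
Here we used $\sum_{0\le j\le\log q}(\log q-j)2^j=O(q)$. Set $N_r=2^{\alpha_p}$.

Let $N\le N_r$. Write the position of each non-zero binary digit of $N$ as $\alpha_i+\lambda$ with $0\le\lambda<\ell$. This gives $N=\sum_{\lambda<\ell}2^\lambda X_\lambda$, where each $X_\lambda$ is a sum of distinct existing variables. For $\lambda=\ell-1,\dots,0$, add three variables and the equations
\[
v_\lambda+u_{\lambda+1}=0,\qquad w_\lambda+u_{\lambda+1}+X_\lambda=0,\qquad u_\lambda+v_\lambda+w_\lambda=0,
\]
where $u_\ell$ stands for $0$. Then $u_\lambda=2u_{\lambda+1}+X_\lambda$, so $\xi_2:=u_0$ equals $N$. We have used at most $2q+3\ell\le r$ equations. To reach exactly $r$, add variables that are set to zero.
\end{proof}

\subsection{The node-arc formulation}

\begin{Theorem}\label{thm:parallel}
For large $r$, consider one commodity on $r+2$ parallel arcs in the node-arc formulation, with fractional or integral routing. There is a failure model with $O(r)$ states that has an essential network of demand at least $N_r$.
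\end{Theorem}

\begin{proof}
Take $H$ and $\xi$ from Lemma~\ref{lem:ratio} for $N=N_r$. The kernel of the $\pm1$ matrix
\[
\begin{pmatrix}1&\one^T\\ \one&J-2H\end{pmatrix}
\]
is spanned by $(-\one^T\xi,\xi)$. By negating columns we obtain a $\pm1$ matrix $E$ whose kernel is spanned by an integral vector $c\ge0$ with $1$ and $N_r$ among its entries. Use $c$ as the capacity vector. The signs in row $i$ of $E$ divide the arcs into two sets $A_i^+$ and $A_i^-$. Both have total capacity $d:=\one^Tc/2$, so $d$ is an integer and $d\ge N_r$.

Let $\Sigma$ consist of all the sets $A_i^\pm$. A network $(c',d')$ is $\Sigma$-survivable if and only if $c'(A_i^\pm)\ge d'$ for all $i$ and both signs. By Lemma~\ref{lem:parts}(iii), every part of $(c,d)$ satisfies these inequalities with equality. It is therefore a multiple of $(c,d)$. As $c$ has an entry $1$, there is only one part.
\end{proof}

\subsection{The path formulation}
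In each digon of $G_n$, call one arc the upper arc. We identify a path with the $0/1$ vector $v$ that records the upper arcs it uses. A network is \emph{tight} if each digon has total capacity $d$. It is then described by $d$ and the vector $a$ of upper capacities, and its routings are the solutions of
\[
\sum_vy_v=d,\qquad\sum_vy_v\,v=a,\qquad y\ge0.
\]
By Lemma~\ref{lem:parts}(iii), the parts of a tight network are tight.

Label $r+1$ of the digons $0,\dots,r$, and call the others \emph{registers}. A tight network is \emph{balanced} if $a_0=\dots=a_r$. Let $F_0$ be the state that allows only the paths with $v_0=\dots=v_r$. A tight network that survives $F_0$ is balanced. Conversely, a balanced network survives $F_0$: for $\lambda=1,\dots,d$, send the $\lambda$-th unit of flow over the upper arc of digon $i$ exactly when $\lambda\le a_i$.

\begin{Lemma}\label{lem:test}
Let $1\le N\le N_r$. There are states $F(N,j)$ for each register $j$, and $F(N,i,j)$ for each pair of distinct registers $i,j$, with the following properties.
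\begin{enumerate}[\rm(i)]
\item If a balanced network survives $F(N,j)$ with integral routing, then $N$ divides $a_j$.
\item If a balanced network survives $F(N,i,j)$ with fractional routing, then $a_j=Na_i$.
\item Fix upper capacities of the registers that satisfy the conclusion of {\rm(i)} or {\rm(ii)}. For all large integers $T$, the balanced network with these capacities, $a_0=T$ and $d=2T$ survives the corresponding state with integral routing.
\end{enumerate}
\end{Lemma}

\begin{proof}
Take $H$ and $\xi$ from Lemma~\ref{lem:ratio}, and let $H_p$ be the $p$-th column of $H$. If $\xi_p\ge0$, put $\varepsilon_p=1$ and $w^p=(0,H_p)$. Otherwise put $\varepsilon_p=-1$ and $w^p=\one-(0,H_p)$. These are $0/1$ vectors indexed by $0,\dots,r$, and
\begin{equation}\label{diff}
w^p_h-w^p_0=\varepsilon_pH_{hp}\qquad(1\le h\le r).
\end{equation}
The state $F(N,i,j)$ allows the paths whose restriction to the digons $0,\dots,r,i,j$ is one of the $r+3$ patterns
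\[
(w^1,1,0),\quad(w^2,0,1),\quad(w^p,0,0)\ \ (3\le p\le r+1),\quad(\mathbf 0,0,0),\quad(\one,0,0).
\]
The state $F(N,j)$ is defined in the same way, with the coordinate $i$ omitted.

Consider a routing of a balanced network in one of these states. Assign each path to one pattern that it matches, and let $\eta_p$ be the flow assigned to the pattern containing $w^p$. By \eqref{diff},
\[
0=a_h-a_0=\sum_pH_{hp}\,\varepsilon_p\eta_p\qquad(1\le h\le r).
\]
So $(\varepsilon_p\eta_p)_p$ is a multiple of $\xi$, and $a_j=\eta_2=N\eta_1$. For integral routing $\eta_1$ is an integer, which gives (i). In the state $F(N,i,j)$ we have $\eta_1=a_i$, which gives (ii).

For (iii), put $\eta_p=|\xi_p|\,a_j/N\in\Z_+$. Give the last two patterns the flows
\[
T-\sum_{p:\,\varepsilon_p=1}\eta_p\qquad\text{and}\qquad T-\sum_{p:\,\varepsilon_p=-1}\eta_p,
\]
which are non-negative for large $T$. The total flow is $2T$, and the upper arc of digon $0$ carries $T$. By \eqref{diff}, so do the upper arcs of digons $1,\dots,r$. The registers named in the state receive their prescribed loads. At any other register $h$, send any $a_h$ of the $2T$ units over the upper arc and the rest over the lower arc.
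\end{proof}

\begin{Theorem}\label{thm:path}
Let $r$ be large, and consider the path formulation.
\begin{enumerate}[\rm(i)]
\item For integral routing, $G_{r+2}$ has a failure model with an essential network of demand at least $L(N_r)$.
\item For fractional routing, $G_{2r+2}$ has a failure model with $O(r)$ states and an essential network of demand at least $N_r^{\,r}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) There is one register $j$. Let $\Sigma$ consist of $F_0$ and all $F(N,j)$ with $N\le N_r$. By Lemma~\ref{lem:test}(iii), some balanced network with $a_j=L(N_r)$ is $\Sigma$-survivable. Its parts are tight and survive $F_0$, so they are balanced. One part $(a',d')$ has $a'_j>0$. By Lemma~\ref{lem:test}(i), every $N\le N_r$ divides $a'_j$. Hence $d'\ge a'_j\ge L(N_r)$.

(ii) Let $j_0,\dots,j_r$ be the registers. Let $\Sigma$ consist of $F_0$ and the states $F(N_r,j_{h-1},j_h)$ for $1\le h\le r$. Some balanced network with $a_{j_h}=N_r^{\,h}$ for all $h$ is $\Sigma$-survivable. Its parts are again balanced, and one of them has $a'_{j_0}=1$. By Lemma~\ref{lem:test}(ii), this part has $d'\ge a'_{j_r}=N_r^{\,r}$.
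\end{proof}

\begin{Remark}
Arbitrary sets of forbidden paths are not needed. After $r+3$ more digons are appended, each state can be given by upper bounds on two additive non-negative arc metrics, as in quality-of-service routing.

Indeed, each state above allows the paths whose restriction $v_C$ to some set $C$ of digons occurs in a list $v^1,\dots,v^{r+3}$, possibly with repetitions. Let $\tau_p$ be the coordinates of the new digons, and require
\[
\sum_p\tau_p=1,\qquad v_C=\sum_p\tau_pv^p.
\]
On $0/1$ vectors, these equations are equivalent to a single one, obtained by using powers of a large integer as multipliers. That equation is a pair of inequalities. Each bounds an additive metric, which becomes non-negative when a constant is added on all arcs.

Now extend the essential network by capacities on the new arcs that are minimal subject to survivability; capacity $d$ on each of them suffices. In any splitting, one summand vanishes on the old coordinates, and by minimality it vanishes altogether. So the extension is essential. The constructions of Lemma~\ref{lem:many} preserve this form of the states.
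\end{Remark}

\section{Two commodities: Linear systems in every summand}\label{sec:two}

In this section we use the node-arc formulation, so states are sets of failing arcs.

\subsection{The general construction}
Let $Q\ne0$ be an integral $h\times p$ matrix and let $\beta\in\Z^h$. Let $\mathcal Z$ be a non-empty family of subsets of $\{1,\dots,p\}$. Assume that for each $Z\in\mathcal Z$ the system
\[
Qx=\beta,\qquad x\ge0,\qquad x_j=0\quad(j\in Z)
\]
has an integral solution $x^Z$.

\begin{Lemma}\label{lem:sim}
There are an acyclic two-commodity topology with $O(h+p+\sum_{i,j}|Q_{ij}|)$ arcs and a failure model $\Sigma$ with $|\mathcal Z|+2$ states such that the following holds, both for fractional and for integral routing. There are $\Sigma$-essential networks $(c^\iota,d^\iota)$ and vectors $\beta^\iota\in\Z^h$ with $\sum_\iota\beta^\iota=\beta$ such that, for every $\iota$ and every $Z\in\mathcal Z$, the system
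\begin{equation}\label{inherit}
Qx=\beta^\iota,\qquad 0\le x\le d_1^\iota\one,\qquad x_j=0\quad(j\in Z)
\end{equation}
has a solution. For integral routing it has an integral solution.
\end{Lemma}

\begin{proof}
Let $U$ be a positive integer that bounds all entries of all $x^Z$. Put $\hat Q=\binom{Q}{-Q}$ and $\hat\beta=\binom{\beta}{-\beta}$. For each row $i$ of $\hat Q$, let $\gamma_i=\sum_j\max(0,-\hat Q_{ij})$.

\emph{The network.} Take nodes $s_1=o_0,o_1,\dots,o_p=t_1$. Join $o_{j-1}$ to $o_j$ by two internally disjoint paths $W_j^+$ and $W_j^-$. For each non-zero entry $\hat Q_{ij}$, place $|\hat Q_{ij}|$ \emph{contact arcs of row $i$} on $W_j^+$ if the entry is positive, and on $W_j^-$ if it is negative. On each path, ordinary arcs alternate with contact arcs, and the first and last arcs are ordinary. We call the first arc the \emph{switch} of the path.

Add nodes $s_2$, $t_2$ and $w_1,\dots,w_{2h}$. For each contact arc $(u,v)$ of row $i$, add the arcs $(s_2,u)$ and $(v,w_i)$. All arcs so far have capacity $U$. Finally, add arcs $e_i=(w_i,t_2)$ and a bypass $e_0=(s_2,t_2)$, and set
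\[
c_{e_i}=\hat\beta_i+\gamma_iU\quad(i\ge1),\qquad d_1=U,\qquad d_2=c_{e_0}=\sum_{i\ge1}c_{e_i}.
\]
For $x=x^Z$ we have
\begin{equation}\label{load}
c_{e_i}=\sum_{j:\,\hat Q_{ij}>0}\hat Q_{ij}\,x_j+\sum_{j:\,\hat Q_{ij}<0}|\hat Q_{ij}|\,(U-x_j),
\end{equation}
so these capacities are non-negative. The digraph is acyclic and has the stated size. Commodity~1 can use only the arcs of the paths $W_j^\pm$.

\emph{The states.} Let $F^+$ consist of the switches of all $W_j^+$, and $F^-$ of the switches of all $W_j^-$. For $Z\in\mathcal Z$, let $F_Z$ consist of $e_0$ and the switches of the paths $W_j^-$ with $j\in Z$.

The network $b=(c,d)$ survives $F^\pm$: commodity~1 uses the paths $W_j^\mp$, and commodity~2 uses $e_0$. In the state $F_Z$, send $x^Z_j$ units of commodity~1 along $W_j^-$ and $U-x_j^Z$ units along $W_j^+$. Then fill each contact arc $(u,v)$ of row $i$ with commodity~2 along the path $s_2,u,v,w_i,t_2$. By \eqref{load}, this routes exactly $c_{e_i}$ units through $e_i$. So $b$ survives all the states.

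\emph{The parts.} Let $(c',d')$ be a part of $b$. The states $F^\pm$ give $c'_a\ge d'_1$ for every arc $a$ of the paths $W_j^\mp$. Any state $F_Z$ gives $\sum_{i\ge1}c'_{e_i}\ge d'_2$. By Lemma~\ref{lem:parts}(iii), all of these inequalities are equations. Define $\hat\beta'_i=c'_{e_i}-\gamma_id'_1$, and split this vector into its two halves $\beta'$ and $\beta''$. Over all parts, the vectors $\beta'$ add up to $\beta$, and the vectors $\beta''$ add up to $-\beta$.

Take a routing of $(c',d')$ in the state $F_Z$, and let $x_j$ be the flow of commodity~1 on $W_j^-$. Then $0\le x_j\le d'_1$, with $x_j=0$ for $j\in Z$, and $x$ is integral if the routing is. The capacity left for commodity~2 is $x_j$ on each contact arc of $W_j^+$, and $d'_1-x_j$ on each contact arc of $W_j^-$.

Commodity~2 saturates every $e_i$ with $i\ge1$. Its flow into $w_i$ has passed through contact arcs of row $i$, since a contact arc is the only arc entering its head. Hence $c'_{e_i}\le(\hat Qx)_i+\gamma_id'_1$ for all $i\ge1$, that is,
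\[
\beta'\le Qx\le-\beta''.
\]
Thus $\beta'+\beta''\le0$ for every part. Lemma~\ref{lem:parts}(iii) now gives $\beta'+\beta''=0$, and so $Qx=\beta'$.
\end{proof}

\subsection{Integral and fractional flows}

\begin{Theorem}\label{thm:two}
Let $n\ge3$, and consider the node-arc formulation with two commodities.
\begin{enumerate}[\rm(i)]
\item For integral routing, some acyclic topology with $O(n)$ arcs has a failure model with an essential network in which $d_1\ge L(2^n)$.
\item For fractional routing, some acyclic topology with $O(n)$ arcs has a failure model with $O(n)$ states and an essential network in which $d_1\ge2^{n^2}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:sim} to the system
\begin{gather*}
x_j-2x_{j-1}=0\quad(1\le j\le n),\qquad u_j+v_j-x_j=0\quad(0\le j\le n),\\
u_0+\dots+u_n+z=L(2^n).
\end{gather*}
Let $Z_0$ contain all variables except $z$. For $1\le N\le2^n$, let $Z_N$ contain $z$, the variables $v_j$ for which the $j$-th binary digit of $N$ is $1$, and the variables $u_j$ for which it is $0$. When the variables in $Z_N$ vanish, the homogeneous equations turn the left-hand side of the last equation into $Nx_0$. So the required integral solutions exist.

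By \eqref{inherit} for $Z_0$, each $\beta^\iota$ is zero except for its last entry $\theta^\iota$, and $0\le\theta^\iota\le d_1^\iota$. By \eqref{inherit} for $Z_N$, this entry is divisible by $N$. Some $\theta^\iota$ is positive, and then $d_1^\iota\ge L(2^n)$.

(ii) Apply Lemma~\ref{lem:sim} to the system
\begin{gather*}
x_j-2x_{j-1}=0\quad(1\le j\le n),\qquad\sum_{i=0}^nu_i-x_0=0,\qquad\sum_{i=0}^nv_i-x_n=0,\\
u_i+v_i+z_i=2^{ni}\quad(0\le i\le n).
\end{gather*}
Let $Z_0$ contain all variables except $z_0,\dots,z_n$. For $1\le i\le n$, let $Z_i$ contain $z_{i-1}$ and $z_i$, all $u_j$ with $j\ne i-1$, and all $v_j$ with $j\ne i$. When the variables in $Z_i$ vanish, the left-hand sides of the inhomogeneous equations $i-1$ and $i$ become $x_0$ and $2^nx_0$. The other inhomogeneous equations just fix the remaining $z_j$. So the required integral solutions exist.

By \eqref{inherit} for $Z_0$, each $\beta^\iota$ vanishes on the homogeneous rows, and its other entries $\theta^\iota_0,\dots,\theta^\iota_n$ lie between $0$ and $d_1^\iota$. By \eqref{inherit} for $Z_i$, we have $\theta_i^\iota=2^n\theta_{i-1}^\iota$. Some $\iota$ has $\theta_0^\iota=1$, and then $d_1^\iota\ge2^{n^2}$.
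\end{proof}

\section{The size of the reformulation}\label{sec:main}

\subsection{The worst case}

\begin{Theorem}\label{thm:main}
Fix $k\ge1$ and a routing model. Over all topologies with at most $m$ arcs and $k$ commodities, the largest number $I(m)$ of irreducible networks and their largest demand $D(m)$ satisfy \eqref{table}, with constants depending only on $k$.

For every large $m$, both lower bounds are attained on one acyclic topology by networks that are arc-survivable and essential for one common failure model. In the first three rows of \eqref{table}, this failure model has $O(m)$ states.
\end{Theorem}

\begin{proof}
For the upper bounds we use Lemma~\ref{lem:upper}. The matrix of \eqref{NA} is totally unimodular when $k=1$. For any $k$, it has $\nu=(k+1)m$ columns, and its $km$ flow columns have Euclidean norm at most $\sqrt3$. Hadamard's inequality gives $\Delta\le3^{km/2}$. The matrix of \eqref{P} is a $0/1$ matrix with $g$ rows, so $\Delta\le g^{g/2}$; it has $\nu\le m+k2^m$ columns.

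In these three cases $\log(gR)$ is $O(m\log m)$, $O(m^2)$ and $O(m^2\log m)$, respectively. In the last two, $\log L(\Delta)\le\Delta\log\Delta$ is $2^{O(m)}$ and $2^{O(m\log m)}$. This bounds all entries of irreducible networks as claimed for $D(m)$. There are at most $(X+1)^g$ networks with entries at most $X$, which gives the upper bounds on $I(m)$.

For the lower bounds, take the rows of \eqref{table} in order and apply Theorems~\ref{thm:parallel}, \ref{thm:two}(ii), \ref{thm:path}(ii), \ref{thm:two}(i) and~\ref{thm:path}(i). Choose the parameter $r$ or $n$ proportional to $m$, so that the topology has at most $m/2$ arcs. By Lemma~\ref{lem:ratio} and Nair's inequality, we obtain an essential network for which $\log d_1$ has the order claimed for $\log D(m)$.

Lemma~\ref{lem:many} with $\lfloor m/5\rfloor$ digons now yields at least $(d_1+1)^{\lfloor m/5\rfloor}$ arc-survivable essential networks with this demand. The topology has at most $m$ arcs when $m$ is large. If more commodities are required, give them the terminals of commodity~1 and demand zero. They have demand zero in every summand, so the networks remain essential. By Lemma~\ref{lem:parts}(i), they are irreducible.
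\end{proof}

\subsection{The two formulations on the same digraph}

\begin{Theorem}\label{thm:chain}
On the chain $G_n$, the node-arc formulation has exactly $3^n+2n$ irreducible networks, for fractional and for integral routing. The path formulation has $2^{\Theta(n^3\log n)}$ irreducible networks for fractional routing. For integral routing, their number $I_n$ satisfies
\[
\tfrac n2\log n-O(n)\ \le\ \log\log I_n\ \le\ \tfrac n2\log n+O(\log n).
\]
\end{Theorem}

\begin{proof}
Consider first the node-arc formulation. If $c_a>d$, then every routing has slack at least $1$ on $a$, and one unit of capacity splits off. The irreducible networks of this kind are therefore the $2n$ networks with zero demand and a single unit of capacity.

Now let $b\ne0$ have a routing and satisfy $c_a\le d$ for all $a$. The set $\F_b$ is a product over the digons. In a digon with capacities $(c_1,c_2)$, the flow on the first arc ranges over the interval $[d-c_2,c_1]$. We have
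\[
(c_1,c_2)=(d-c_2)(1,0)+(d-c_1)(0,1)+(c_1+c_2-d)(1,1),
\]
with non-negative coefficients that add up to $d$. The interval is the corresponding Minkowski sum of copies of $\{1\}$, $\{0\}$ and $[0,1]$, and the same holds for the integer points. Hence $\F_b$ is the sum of the routing sets of $d$ networks with demand $1$ and digon capacities $(1,0)$, $(0,1)$ or $(1,1)$.

There are $3^n$ networks of this form. Each is irreducible: every arc of positive capacity is saturated by some routing, so no summand of demand zero can be split off.

Now consider the path formulation. For the lower bounds, apply Theorem~\ref{thm:path} and lengthen the chain to $G_n$, using the topology $G'$ of Lemma~\ref{lem:many}. For fractional routing, $r=\lfloor n/4\rfloor$ gives at least $N_r^{\,r(n-2r-2)}=2^{\Omega(n^3\log n)}$ irreducible networks, and Theorem~\ref{thm:main} gives the matching upper bound. For integral routing, $r=n-3$ gives $I_n\ge L(N_r)\ge2^{N_r}$.

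It remains to bound $I_n$ from above. The path columns of $M$ span a space of dimension $n+1$. Expanding a non-zero subdeterminant along its slack columns therefore leaves a $0/1$ determinant of order at most $n+1$. So $\Delta\le(n+1)^{(n+1)/2}$, and Lemma~\ref{lem:upper} gives $\log I_n\le(n+1)^{(n+1)/2}\,n^{O(1)}$.
\end{proof}

\section*{Conclusions}
For a fixed number of commodities, \eqref{table} gives the worst-case size of the reformulation of \cite{EKL} up to the constants in the exponents. It is singly exponential for fractional routing and for one commodity in the node-arc formulation. In the remaining cases it is doubly exponential, and a single column can have exponentially many binary digits. No better choice of survivable columns avoids this for all failure models.

Our failure models are constructed for the purpose, and in the doubly exponential cases they have exponentially many states or more. We have not determined the smallest set of columns that suffices for single arc failures alone. The dependence on $k$ and the case of undirected networks are also not treated here.

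\end{document}
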